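# The Direction–Magnitude Frontier of Gradient Clipping in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training clips sample gradients, and clipping both turns and shrinks the expected update. Moradi Kalarde et al. observed that reducing one effect increases the other, and they tuned a sigmoid to balance the two. We ask what the best possible balance is, and whether bounded sensitivity forces a trade-off at all. Under centrally symmetric gradient noise, we measure direction by the worst-case angle $\phi$ to the true gradient. We measure magnitude by the fraction $\gamma$ of signal retained relative to a rule that knows the gradient scale. For per-sample clipping, we find the exact frontier and a clipping function that attains it. For weights that may depend on all gradient norms in the batch, we prove the sharp law $\gamma=(2+o(1))\phi\ln(1/\phi)$ for large batches. We then show that pairwise distances almost remove the trade-off: a threshold-free rule of sensitivity one achieves constant $\gamma$ with an angle that is exponentially small in the batch size. Zero angle at positive gain remains impossible for every rule of bounded sensitivity.

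## 1 Introduction

Differential privacy (DP) limits what a trained model reveals about any one record. The standard private optimizer, DP-SGD [2], replaces each sample gradient $x$ by $x/\max\{1,\|x\|/C\}$, sums the results, and adds Gaussian noise proportional to $C$. Different gradients receive different weights, so the sum can point away from the true gradient. A common weight would preserve the direction, but it must be small enough for the largest gradient, and the signal may then be lost in the noise.

Moradi Kalarde, Bereyhi, Liang and Dong [1] call this the *direction–magnitude mismatch trade-off*. Their method, AdaSig, maps a gradient of norm $r$ to one of norm $\tanh(\alpha r/2)$ and learns the slope $\alpha$. They show empirically how $\alpha$ exchanges one mismatch for the other, and they prove convergence under centrally symmetric noise.

Varying $\alpha$ traces one curve in the direction–magnitude plane. The Gaussian mechanism, however, accepts any function of the batch that has bounded sensitivity. This raises the question studied here:

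> *How much magnitude must be given up to guarantee a given direction, and how much of that price is due to bounded sensitivity itself?*

**Contributions** We answer this question in the noise model of [1], in every dimension $d\ge2$. Let $B$ be the expected batch size and let the gradient scale range over $[1,\Lambda]$. For an allowed angle $\phi\in[0,\pi/2)$, write

$$p=\frac{1-\sin\phi}{1+\sin\phi}.\tag{1}$$

- We determine the exact frontier of per-sample clipping (Theorem 4.1). For $\Lambda\ge e^{1/p-1}$, the best gain is $p\,e^{1-p}\Lambda^{-p}$. The sigmoid achieves at most $\ln(4\Lambda)/(2\Lambda)$ at any slope.

- We determine the small-angle frontier, including its leading constant, for rules that reweight gradients using all norms in the batch (Theorems 5.1 and 5.2). The best gain is $(2+o(1))\phi\ln(1/\phi)$, even when $\Lambda=\infty$.

- We introduce *neighbor clipping*, which has gain $1/50$ and $\sin\phi\le32e^{-B/20}$ for $B\ge500$ (Theorem 6.2). It needs no knowledge of the scale and no moment assumption. We also prove that no rule with constant gain has an angle below $e^{-O(B^2)}$ (Theorem 6.3).

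- We show that DP-SGD with neighbor clipping converges without a clipping parameter or a gradient bound, even with preconditioners whose condition number is exponential in $B$ (Theorem 7.1).

## 2 Related Work

**Clipping Methods** Auto-S [3], PSAC [4] and AdaSig [1] change the per-sample clipping curve. Esipova et al. [5] reduce misalignment by scaling gradients with a common factor. Other methods estimate a threshold privately [6, 7]. Once the earlier private outputs are fixed, each of these methods applies a per-sample rule. Our bounds concern one such Gaussian query, and $\Lambda$ describes the uncertainty about scale that remains when it is issued. They do not cover mechanisms that first spend further privacy budget on the same batch.

**Direction of the Clipped Gradient** Chen, Wu and Hong [8] showed that, under symmetric noise, the expected clipped gradient has a nonnegative inner product with the true gradient. Their pairing of opposite noise values also underlies [1, 3] and our proofs. Such estimates allow angles close to $90^\circ$. Without symmetry, Gaponov et al. [9] bound the angle by a noise-to-signal ratio, which grows as the true gradient vanishes. Our angle guarantees are uniform in that ratio. For per-sample rules, a uniform angle bound amounts to $\delta$-monotonicity, whose link to quasiconformal maps is due to Kovalev [10]. Radial power maps are standard examples in that theory.

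**Unbiased Estimation and Data-Dependent Scales** Kamath et al. [11] construct an unbiased $(\epsilon,\delta)$-DP mean estimator for symmetric laws on the line, and they rule out unbiasedness under pure and concentrated DP. Their estimator is not a Gaussian mechanism of bounded sensitivity. Their impossibility result does not address estimators that are correct only in direction. We borrow their use of an independent subsample to preserve symmetry. Sanabria [12] uses the disagreement between two scalar observations as a clipping radius in a non-private regret problem. FriendlyCore [13] uses pairwise distances to stabilize private aggregation. We are not aware of an earlier optimal angle–magnitude bound, or of a bounded-sensitivity rule with constant gain and a uniformly vanishing angle.

## 3 Background and Preliminaries

**Rules** A batch $D$ is a finite multiset in $\mathbb R^d$, where $d\ge2$. A *rule* is a Borel map $F$ from batches to $\mathbb R^d$ such that

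$$F(\emptyset)=0,\qquad \|F(D\cup\{x\})-F(D)\|\le1 .\tag{2}$$

Thus $\|F(D)\|\le|D|$, and all rules require the same privacy noise. A rule is *per-sample* if $F(D)=\sum_i\Phi(x_i)$. It is *norm-based* if

$$F(D)=\sum_i w\big(\|x_i\|;\{\|x_j\|\}_{j\ne i}\big)\,x_i$$

for a real Borel function $w$, which may be negative or discontinuous. Norm-based rules are those that can be computed from per-sample norms and one reweighted backward pass.

**Noise Model** Following [1, Assumption 7.4], sample gradients are i.i.d. copies of $X=g+\Delta$, where $\Delta$ and $-\Delta$ have the same law. We call the law $P$ of $X$ *symmetric with center $g$*. It has *radius $R$* if $\|X\|\le R$ almost surely, so every law has radius $\infty$. Let

$$\mu_n(P)=\mathbb E\,F(\{X_1,\dots,X_n\}),\qquad \mu(P)=\mathbb E\,\mu_{N_B}(P),\qquad N_B\sim\mathrm{Poisson}(B).$$

This batch-size law is the large-dataset limit of Poisson sampling.

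**Direction and Magnitude** For $g\ne0$, the set $\mathcal K_\phi(g)=\{v:\langle v,g\rangle\ge\|v\|\|g\|\cos\phi\}$ is a closed convex cone.

**Definition 3.1.** Let $\Lambda\in[1,\infty]$. On range $\Lambda$, a rule

1. *has angle $\phi$* if $\mu_n(P)\in\mathcal K_\phi(g)$ for every $n$ and every symmetric $P$ with center $g\neq0$ and radius $\Lambda$;
2. *has gain $\gamma$* if $\langle\mu(P),g\rangle\ge\gamma B\|g\|^2/R$ for every finite $R\in[1,\Lambda]$ and every symmetric $P$ with center $g$ and radius $R$.

If $R$ were known, the scaling $x\mapsto x/R$ would give $\phi=0$ and $\gamma=1$. The gain therefore compares a rule with this ideal common scaling.

The angle matters when the update is preconditioned. Take $g=(\cos\frac\phi2,\sin\frac\phi2)$ and $v=(\cos\frac\phi2,-\sin\frac\phi2)$. The matrix $H=\mathrm{diag}(\tan^2\frac\phi2,1)$ gives $\langle Hv,g\rangle=0$, so a condition number of about $4/\phi^2$ can cancel all expected descent.

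We use the following form of the classical Kantorovich inequality.

**Lemma 3.2.** *(a) If $\lambda\ge0$ and $\|v-\lambda g\|\le\lambda\|g\|\sin\phi$, then $v\in\mathcal K_\phi(g)$. In particular, $Ag\in\mathcal K_\phi(g)$ whenever $A$ is symmetric with spectrum in $[pc,c]$ for some $c\ge0$.*

*(b) If $\mathrm{diag}(a,b)\,g\in\mathcal K_\phi(g)$ for all nonzero $g\in\mathbb R^2$, then $a\ge pb\ge0$.*

*Proof.* See Appendix A. ∎

**Padded Order Statistics** Given a list of nonnegative numbers and an integer $n_0$, we *pad* the list with copies of $\infty$ until its length is at least $n_0$. We use $1/\infty=0$. Let $\tau_k$ be the $k$-th largest entry, with $\tau_0=\infty$. Adding a number either lengthens the padded list or replaces one copy of $\infty$. The new order statistics therefore interlace the old ones:

$$\tau_k\le\tau_k'\le\tau_{k-1}\ \text{ for all }k<n_0,\qquad\text{or}\qquad\tau_{k+1}\le\tau_k'\le\tau_k\ \text{ for all }k<n_0.\tag{3}$$

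## 4 The Frontier of Per-Sample Clipping

The optimal curve is first linear, then logarithmic, and finally a power. Define

$$u_p(r)=\begin{cases}r,&0\le r\le1,\\ 1+\ln r,&1\le r\le e^{1/p-1},\\ p^{-1}e^{p-1}r^p,&r\ge e^{1/p-1}.\end{cases}$$

**Theorem 4.1.** *Let $\Lambda<\infty$. Among per-sample rules with angle $\phi$ on range $\Lambda$, the largest gain is exactly $1/u_p(\Lambda)$. It is attained by*

$$\Phi(x)=\frac{u_p(\min\{\|x\|,\Lambda\})}{u_p(\Lambda)}\,\frac{x}{\|x\|}.\tag{4}$$

*In particular, no per-sample rule with angle $\phi$ has positive gain on range $\infty$.*

*Proof.* See Appendix B. ∎

**Illustrative Example** Appendix B also shows that the sigmoid with slope $\alpha$ has worst-case angle and gain satisfying

$$\sin\phi=\frac{\sinh(\alpha\Lambda)-\alpha\Lambda}{\sinh(\alpha\Lambda)+\alpha\Lambda},\qquad \gamma\le\frac{\ln(4\Lambda)}{2\Lambda}.\tag{5}$$

For $\Lambda=1000$ and $\phi=30^\circ$, rule (4) has gain above $0.064$. The sigmoid has gain below $0.0042$ at every slope.

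## 5 The Frontier of Norm-Based Clipping

A norm-based rule can read the scale from the batch, so it need not pay for $\Lambda$. It must still pay for the angle.

**Theorem 5.1.** *Let $\phi>0$ and $\Lambda\ge1/(1-p)$. For every $B$, a norm-based rule with angle $\phi$ and gain $\gamma$ on range $\Lambda$ satisfies*

$$\gamma\le(1-p)\Big(\sqrt{\ln\tfrac1{1-p}}+\sqrt2\Big)^2 .$$

*Proof.* See Appendix C. ∎

The proof adds a small fraction of gradients whose norms are spread evenly on a logarithmic scale. To preserve the angle, the rule must shrink the weights of all remaining gradients almost to zero. By (2), a small fraction of the batch can cause this only if those weights were small already.

The matching rule averages over the $m$ largest norms as thresholds and tapers the weights logarithmically. Pad the $n$ norms to length $\bar n=\max\{n,n_0\}$, and let $\tau_k$ be their order statistics. For $K\ge3$ and $J\ge1$, set

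$$\chi(u)=\mathrm{med}\Big\{0,\;1-\frac{\ln(u/K)}J,\;1\Big\},\qquad G(D)=\frac1{\bar n}\sum_{k=1}^m\sum_{i=1}^n\chi\Big(\frac{\|x_i\|}{\tau_k}\Big)\frac{x_i}{\tau_k}.\tag{6}$$

Here med denotes the median, and terms with $\tau_k\in\{0,\infty\}$ are zero.

**Theorem 5.2.** *Let $\phi\to0$ and $B\phi\to\infty$. For suitable parameters, a constant multiple of $G$ is a rule with angle $\phi$ and gain $(2-o(1))\phi\ln(1/\phi)$ on range $\infty$. Consequently, uniformly in $d\ge2$ and $\Lambda\in[1/(1-p),\infty]$, the optimal gain of norm-based rules is*

$$(2+o(1))\,\phi\ln(1/\phi).$$

*Proof.* See Appendix D. ∎

## 6 Neighbor Clipping

Reflecting a batch through the true gradient changes its norms but preserves its pairwise distances. Weights computed from distances are therefore uncorrelated with the sign of the noise. Distances alone cannot bound the sensitivity, because a tight cluster may lie far from the origin. We supply the missing scale from an independent half of the batch.

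**The Rule** Let $m=\lfloor B/10\rfloor$ and $n_0=4m$.

1. Assign each record to $D_1$ or $D_2$ by an independent fair coin.
2. For $x_i\in D_1$, let $s_{ik}$ be the $k$-th largest entry of the padded list $(\|x_i-x_j\|)_{j\in D_1}$, which includes $j=i$.
3. Let $\tau_k$ be the $k$-th largest entry of the padded list $(\|x_j\|)_{j\in D_2}$.
4. With $\bar n=\max\{|D_1|,n_0\}$ and $0/0=0$, return

$$F(D)=\frac{2}{3\bar n}\sum_{i\in D_1}\sum_{k=1}^m\frac{x_i}{\max\{\|x_i\|,\ s_{ik}+\tau_k\}}.\tag{7}$$

**Proposition 6.1.** *For every outcome of the coins, (7) satisfies (2).*

*Proof.* Write each fraction in (7) as $c_{ik}\,x_i/\|x_i\|$. The coefficient $c_{ik}\in[0,1]$ is a monotone function of $s_{ik}+\tau_k$. Adding a record changes only one of the two lists used by an old sample $i$, so the sequence $(s_{ik}+\tau_k)_k$ changes as in (3). The changes telescope, giving $\sum_k|c_{ik}-c_{ik}'|\le1$.

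Before multiplication by $2/3$, the old samples thus change the output by at most $1$. The new sample contributes at most $m/n_0=1/4$. A change of $\bar n$ contributes at most $|D_1|m/(\bar n(\bar n+1))\le1/4$. These sum to $3/2$. ∎

Averaging over the coins gives a deterministic rule with the same means. We therefore treat (7) as a rule.

**Theorem 6.2.** *Let $B\ge500$ and $\vartheta=32e^{-B/20}$. For every $n$ and every symmetric $P$ with center $g\ne0$, there is $\lambda_n\ge0$ such that*

$$\|\mu_n(P)-\lambda_ng\|\le\vartheta\,\lambda_n\|g\|.\tag{8}$$

*On range $\infty$, neighbor clipping has angle $\arcsin\vartheta$ and gain $1/50$. Moreover, whenever $\Pr\{\|\Delta\|>r\}\le1/20$,*

$$\mathbb E\,\lambda_{N_B}\ge\frac{B}{40(\|g\|+3r)}.\tag{9}$$

*The same bounds hold for a binomial batch size with mean $B$.*

*Proof.* See Appendix E. ∎

At $B=500$, the guaranteed angle is below $5\times10^{-10}$. By Theorem 5.1, any norm-based rule with the same guarantee has gain below $4\times10^{-8}$.

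The remaining angle cannot be removed.

**Theorem 6.3.** *Every rule with angle $\phi$ and gain $\gamma>0$ on range $\infty$ satisfies*

$$\sin\phi\ge\gamma\,2^{-n^2-4n-1},\qquad n=\lceil2B/\gamma\rceil.$$

*Proof.* See Appendix F. ∎

At gain $1/50$, the optimal angle therefore lies between $e^{-O(B^2)}$ and $e^{-\Omega(B)}$. We do not determine the correct exponent.

## 7 Privacy and Convergence Analysis

Consider the following update, where $F$ is given by (7), $z_t\sim\mathcal N(0,I_d)$, and the symmetric matrix $H_t$ is determined by earlier outputs:

$$\theta_{t+1}=\theta_t-\frac\eta B\,H_t\big(F(D_t)+\sigma z_t\big).\tag{10}$$

The Rényi accountant for the Poisson-sampled Gaussian mechanism applies to any query with add/remove sensitivity one [14]. Conditioning on the coins and using Proposition 6.1, we obtain for (10) the same Rényi bound as for DP-SGD with noise multiplier $\sigma$. No second query is needed.

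**Theorem 7.1.** *Let $L\ge L^\star$ be $\beta$-smooth, and let $B\ge500$. Conditionally on the past, suppose that $D_t$ consists of a Poisson or binomial number, with mean $B$, of i.i.d. symmetric gradients centered at $g_t=\nabla L(\theta_t)$. Let $r_t$ be the conditional $95\%$ quantile of the noise norm. Suppose that $\kappa^{-1}I\preceq H_t\preceq I$ with $\kappa\le1/(4\vartheta^2)$. Set $V=1+d\sigma^2/B^2$ and $\eta=\sqrt{2(L(\theta_0)-L^\star)/(\beta VT)}$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\frac{g_t^{\mathsf T}H_tg_t}{\|g_t\|+3r_t}\le80\sqrt{\frac{2\beta(L(\theta_0)-L^\star)V}{T}}.$$

*Proof.* We have $\|H_tg_t\|\|g_t\|\le\sqrt\kappa\,g_t^{\mathsf T}H_tg_t$. By (8), (9) and $\vartheta\sqrt\kappa\le1/2$, the conditional mean of $\langle H_tg_t,F(D_t)\rangle$ is at least $B\,g_t^{\mathsf T}H_tg_t/(80(\|g_t\|+3r_t))$. Since $\|F\|\le m\le B$, smoothness gives

$$\mathbb E\big[L(\theta_{t+1})-L(\theta_t)\big]\le-\frac\eta{80}\,\mathbb E\frac{g_t^{\mathsf T}H_tg_t}{\|g_t\|+3r_t}+\frac{\beta\eta^2V}2 .$$

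Summing over $t$ and substituting $\eta$ proves the claim. ∎

For a dataset of size $N$, the calibration $\sigma^2\propto B^2T\log(1/\delta)/(N\epsilon)^2$ used in [1] makes this bound $O(T^{-1/2}+\sqrt{d\log(1/\delta)}/(N\epsilon))$. Theorem 7.5 of [1] has the same order. It requires a gradient bound and an initial slope matched to one radius above that bound. Theorem 7.1 needs neither, adapts to the noise scale at every step, and permits preconditioning.

## 8 Conclusions

Under symmetric noise, the direction–magnitude trade-off depends on what a clipping rule may inspect. Per-sample rules lose a power of the gradient range. Norm-based rules retain a fraction asymptotic to $2\phi\ln(1/\phi)$ of the signal. Rules that use pairwise distances retain a constant fraction at an exponentially small angle, although not at angle zero.

These are worst-case statements about the expected update, and the positive results rely on symmetry. Neighbor clipping requires the Gram matrix of half of the batch. We have not optimized its constants or evaluated it experimentally.

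## References

[1] F. Moradi Kalarde, A. Bereyhi, B. Liang, M. Dong. Adaptive sigmoid clipping for balancing the direction–magnitude mismatch trade-off in differentially private learning.

[2] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[3] Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: differentially private deep learning made easier and stronger. arXiv:2206.07136.

[4] T. Xia et al. Differentially private learning with per-sample adaptive clipping. arXiv:2212.00328.

[5] M. Esipova, A. Ghomi, Y. Luo, J. Cresswell. Disparate impact in differential privacy from gradient misalignment. arXiv:2206.07737.

[6] G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.

[7] M. Joseph, A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281.

[8] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. arXiv:2006.15429.

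[9] A. Gaponov, G. Malinovsky, E. Shulgin, P. Richtárik. How does Muon work in private deep learning? arXiv:2610.24736.

[10] L. V. Kovalev. Quasiconformal geometry of monotone mappings. J. London Math. Soc., 2007.

[11] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[12] E. Sanabria. Regret-minimax clipping under unknown gradient noise. arXiv:2612.49485.

[13] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.

[14] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[15] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] H. Whitney. A logical expansion in mathematics. Bull. Amer. Math. Soc., 1932.

# APPENDIX

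Appendix A collects the tools shared by the proofs. Appendix B treats per-sample rules. Appendices C and D prove the two sides of the norm-based frontier. Appendix E analyzes neighbor clipping, and Appendix F rules out angle zero.

## A Preliminaries

**Proof of Lemma 3.2** (a) The ball of radius $\lambda\|g\|\sin\phi$ about $\lambda g$ is inscribed in the cone. For the second claim, take $\lambda=c(1+p)/2$ and note that $(1-p)/(1+p)=\sin\phi$.

(b) The coordinate vectors give $a,b\ge0$. If exactly one of $a,b$ vanishes, vectors near the kernel give angles tending to $\pi/2$, which is impossible. If both are positive, $g=(\sqrt b,\sqrt a)$ gives an angle with sine $|a-b|/(a+b)$. This is at most $\sin\phi$, so $a\ge pb$. ∎

**Conditioning on the Noise up to Sign** A symmetric sample can be written as $x_i=g+\xi_i\Delta_i$, where $\langle g,\Delta_i\rangle\ge0$ and the $\xi_i$ are fair signs, independent of each other and of the $\Delta_i$. The two possible norms $a_i=\|g+\Delta_i\|$ and $b_i=\|g-\Delta_i\|$ satisfy

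$$\max\{b_i,\|g\|\}\le a_i\le b_i+2\|g\|,\qquad a_i^2-b_i^2=4\langle g,\Delta_i\rangle,\qquad a_i+b_i\ge2\|\Delta_i\|.\tag{11}$$

**Lemma A.1.** *Fix the $\Delta_i$, and let $\tau_k$ be the $k$-th largest padded norm, with $k\le n_0/4$. Then $\Pr\{\tau_k<\|g\|\}\le e^{-n_0/8}$. If this probability is positive, then $\tau_k\le3\|g\|$ for all signs.*

*Proof.* Let $\bar n$ be the padded length. The event requires $\bar n-k+1\ge3\bar n/4$ samples of norm below $\|g\|$. By (11), they all have $\xi_i=-1$, so Hoeffding's inequality bounds the probability by $e^{-\bar n/8}$. These samples also have $a_i\le3\|g\|$, which proves the second claim. ∎

## B Proof of Theorem 4.1

A radial map $\Phi(x)=\psi(\|x\|)x/\|x\|$ has a symmetric Jacobian wherever $\psi$ is differentiable. At radius $r>0$, its eigenvalues are $\psi'(r)$ and $\psi(r)/r$.

**Achievability** Direct differentiation gives

$$u_p'(r)=\max\Big\{\frac1{\max\{1,r\}},\ \frac{p\,u_p(r)}r\Big\}\le\frac{u_p(r)}r.$$

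Since (4) is odd,

$$\mu_1(P)=\tfrac12\mathbb E\big[\Phi(\Delta+g)-\Phi(\Delta-g)\big]=\tfrac12\,\mathbb E\int_{-1}^1D\Phi(\Delta+tg)\,g\,dt.$$

If $P$ has radius $R\in[1,\Lambda]$, the segment of integration lies in the ball of radius $R$. On this ball, the eigenvalues of $D\Phi$ have ratio at least $p$ and are at least $1/(R\,u_p(\Lambda))$. The first fact and Lemma 3.2(a) give the angle. The second gives the gain.

**Optimality** Suppose that $\Phi$ has angle $\phi$ and gain $\gamma>0$. So does $Q^{\mathsf T}\Phi(Q\,\cdot)$ for every orthogonal $Q$, and hence so does its average over $Q$. We may therefore assume that $\Phi$ is radial, with $|\psi|\le1$ and $\psi(0)=0$.

For distinct $x,y$ in the ball of radius $\Lambda$, the uniform law on $\{x,-y\}$ gives

$$\Phi(x)-\Phi(y)\in\mathcal K_\phi(x-y),\qquad\langle\Phi(x)-\Phi(y),x-y\rangle\ge\frac{\gamma\|x-y\|^2}{\max\{1,\|x\|,\|y\|\}}.$$

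Thus $\psi$ is increasing on $[0,\Lambda]$, and $\psi'(r)\ge\gamma/\max\{1,r\}$ almost everywhere. Letting $y\to x$ and applying Lemma 3.2(b) gives $\psi'(r)\ge p\psi(r)/r$ almost everywhere.

The increment of an increasing function is at least the integral of its derivative. Apply this to $\psi$ up to $\min\{\Lambda,e^{1/p-1}\}$, and to $\ln\psi$ beyond that point. We obtain $1\ge\psi(\Lambda)\ge\gamma u_p(\Lambda)$. ∎

**Proof of (5)** For $\psi(r)=\tanh(\alpha r/2)$, the ratio $r\psi'(r)/\psi(r)$ equals $\alpha r/\sinh(\alpha r)$, which decreases in $r$. The two arguments above then give the stated angle. With $z=\alpha\Lambda$, they also give

$$\gamma\le\min\{\psi'(1),\Lambda\psi'(\Lambda)\}\le\min\{z/(2\Lambda),\,2ze^{-z}\}.$$

Use the first term for $z\le\ln(4\Lambda)$ and the second otherwise. ∎

## C Proof of Theorem 5.1

Replacing $x$ by $-x$ in a batch changes $F$ by $2w\,x$ and leaves all other weights unchanged. Hence (2) implies $|w(r;\cdot)|\le1/r$.

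We use the Mecke formula [15, Theorem 4.1]. For a Poisson process $\mathcal X$ with finite intensity $\nu$ and bounded $f$, it states that $\mathbb E\sum_{x\in\mathcal X}f(x,\mathcal X\setminus\{x\})=\int\mathbb Ef(x,\mathcal X)\,d\nu(x)$.

**Lemma C.1.** *Let a batch consist of finitely many independent components. Component $j$ has $\mathrm{Poisson}(B_j)$ i.i.d. points $g\pm R_ju_j$, where the sign is fair, $u_j$ is a unit vector, and $R_j$ has a smooth density with compact support in $(0,\infty)$. Let $\mathcal N_g$ be the process of norms, and put $\bar w(r)=\mathbb Ew(r;\mathcal N_0)$. Then $g\mapsto\mathbb EF$ vanishes at $0$ and has derivative*

$$\sum_jB_j\Big(\mathbb E\bar w(R_j)\,I+\frac d{ds}\mathbb E\bar w(e^sR_j)\Big|_{s=0}u_ju_j^{\mathsf T}\Big)$$

*there. The function $\bar w$ does not depend on the directions $u_j$.*

*Proof.* For small $g$ and either sign, $R\mapsto\|g\pm Ru_j\|$ is a diffeomorphism near the support of $R_j$. The intensity of $\mathcal N_g$ therefore has a compactly supported density that is smooth in $(g,r)$. This density is even in $g$, so it is within $O(\|g\|^2)$ in $L^1$ of its value at $g=0$. Coupling the two processes gives $r\,|\mathbb Ew(r;\mathcal N_g)-\bar w(r)|=O(\|g\|^2)$ uniformly in $r$.

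By the Mecke formula, with $X_j=g\pm R_ju_j$,

$$\mathbb EF=\sum_jB_j\,\mathbb E\big[\bar w(\|X_j\|)X_j\big]+O(\|g\|^2).$$

Each expectation integrates $\bar w$ against a compactly supported kernel that is smooth in $(g,r)$, so it is differentiable in $g$. For smooth $\bar w$, the chain rule gives the stated derivative. Both sides of that identity integrate $\bar w$ against fixed bounded kernels of compact support. The identity therefore extends to every locally integrable $\bar w$. ∎

**The Test Distributions** Put $\bar p=1-p$, $\ell=\ln(1/\bar p)$, $h=\sqrt{2/\ell}$ and $\eta=(1+h)\bar p\ell$. Fix a small $\delta>0$ and let $c=1/(1-2\delta)$. Let $\rho$ have a smooth density supported in $[1-2\delta,1-\delta]$, and let $U$ be independent and uniform on $[0,\ell]$.

We use a *bulk* component with intensity $B$ and radius variable $\rho$, and a *tail* component with intensity $\eta B$ and radius variable $\rho e^U$. For small $g$, all points have norm at most $e^\ell\le\Lambda$. The angle condition holds at every batch size, so it holds for this Poisson batch. Define

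$$W=\mathbb E\bar w(\rho),\qquad S=W+\eta\,\mathbb E\bar w(\rho e^U),$$

$$a=\frac d{ds}\mathbb E\bar w(e^s\rho)\Big|_{0},\qquad b=\eta\frac d{ds}\mathbb E\bar w(e^{s+U}\rho)\Big|_{0}=\frac\eta\ell\big(\mathbb E\bar w(e^\ell\rho)-W\big).$$

**Using the Angle** Place both components along $e_1$. By Lemma C.1, the derivative on $\mathrm{span}(e_1,e_2)$ is $B\,\mathrm{diag}(S+a+b,\,S)$. If the bulk is placed along $e_2$ instead, it is $B\,\mathrm{diag}(S+b,\,S+a)$. Lemma 3.2(b) gives

$$S+a+b\ge pS,\qquad S+b\ge p(S+a).$$

Eliminating $a$ yields $-b\le\bar pS$. From $|\bar w(r)|\le1/r$ we have $\mathbb E\bar w(e^\ell\rho)\le c\bar p$ and $\mathbb E\bar w(\rho e^U)\le c/\ell$. Hence $(1+h)(W-c\bar p)\le W+(1+h)c\bar p$, that is,

$$W\le2c\bar p\,(1+1/h).\tag{12}$$

**Using the Gain and the Sensitivity** Let $\bar w_0$ denote $\bar w$ when the tail is absent. Place the bulk along $e_1$ and let $g\to0$ along $e_2$. The gain condition at $R=1$ gives $\gamma\le\mathbb E\bar w_0(\rho)$.

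Next, place the bulk radii on the positive $e_1$-axis and the tail radii on the $e_2$-axis. By the Mecke formula, $\mathbb E\langle F,e_1\rangle=B\,\mathbb E[\rho\bar w(\rho)]$. Deleting the tail removes $\eta B$ points on average, so (2) gives $\mathbb E[\rho\bar w_0(\rho)]\le\mathbb E[\rho\bar w(\rho)]+\eta$. Dropping the factor $\rho$ changes each expectation by at most $2\delta c$. Thus $\gamma\le W+\eta+4\delta c$.

Inserting (12) and letting $\delta\to0$, we conclude that

$$\gamma\le\bar p\big[(1+h)\ell+2+2/h\big]=\bar p\big(\sqrt\ell+\sqrt2\big)^2.\qquad∎$$

## D Proof of Theorem 5.2

Fix $\zeta\in(0,1)$, put $\ell=\ln(1/\phi)$, and choose

$$K=\ell,\qquad J=\ell-2\ln\ell,\qquad n_0=\lfloor B-B^{2/3}\rfloor,\qquad m=\lfloor2(1-\zeta)\phi Jn_0\rfloor.$$

In the stated limit, $m\to\infty$, $m/n_0\to0$ and $1/n_0=o(\phi)$. The function $y(u)=u\chi(u)$ rises from $0$ to $M=Ke^{J-1}/J$ and then falls to $0$. Our choices give $mM\le n_0/\ell$.

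### D.1 Sensitivity

Term $(i,k)$ of (6) is $y(\|x_i\|/\tau_k)\,x_i/\|x_i\|$. Add one sample. By (3), the total change of the terms of an old sample $i$ is at most the variation of $y$ on $[0,\|x_i\|/\tau_{m+1}]$. This is at most $1$ when $\|x_i\|\le\tau_{m+1}$. It is at most $2M$ for each of the at most $m$ other samples.

After normalization, the new sample and the change of $\bar n$ each contribute at most $mM/n_0$. The sensitivity of $G$ is therefore at most $1+4/\ell$, and $F=G/(1+4/\ell)$ is a rule.

### D.2 Angle

Fix $n$, $g\ne0$ and the $\Delta_i$, and take expectations over the signs. Put $t_k=\max\{\tau_k,\|g\|\}$ and $Z=\mathbb E\sum_{k\le m}1/t_k$. Let $S=\bar nG$, and let $\tilde S$ be the same double sum with $t_k$ in place of $\tau_k$.

**A Matrix Representation** Fix $i$ and all other signs. Let $l_k$ be the maximum of $\|g\|$ and the $k$-th largest of the other padded norms, with $l_0=\infty$. If $\|x_i\|=r$, then $t_k=\mathrm{med}\{l_k,r,l_{k-1}\}$. The weight of $x_i$ in $\tilde S$ is thus $f_i(r)+h_i(r)$, where

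$$f_i(r)=\sum_{k\le m}\frac1{\mathrm{med}\{l_k,r,l_{k-1}\}},\qquad h_i(r)=\sum_{k\le m}\frac{\chi(r/l_{k-1})-1}{l_{k-1}}.$$

Both functions are nonincreasing. Let $\delta_i=\mathbb E[(f_i+h_i)(b_i)-(f_i+h_i)(a_i)]\ge0$, and let $\lambda$ be the expected sum of all weights. By (11),

$$\mathbb E\tilde S=\lambda g-\frac12\sum_i\delta_i\Delta_i=(\lambda I-A)g,\qquad A=\sum_{i:\,a_i>b_i}\frac{2\delta_i\,\Delta_i\Delta_i^{\mathsf T}}{a_i^2-b_i^2}\succeq0,$$

$$\operatorname{tr}A\le\sum_{i:\,a_i>b_i}\frac{a_i+b_i}{2(a_i-b_i)}\,\delta_i.\tag{13}$$

Whenever $t_k$ is finite, at least $\bar n-m$ samples have norm at most $t_k$. Hence $\lambda\ge(\bar n-m)Z$.

**Contribution of $f_i$** The intervals $[l_k,l_{k-1}]$ tile $[l_m,\infty)$. With $b_i'=\max\{b_i,\|g\|\}$, it follows that

$$f_i(b_i)-f_i(a_i)=\int_{[b_i,a_i]\cap[l_m,\infty)}\frac{ds}{s^2}\le\mathbf 1\{a_i>l_m\}\,\frac{a_i-b_i}{a_ib_i'}.$$

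By (11), $a_i+b_i\le4b_i'$. The event $\{a_i>l_m\}$ is independent of $\xi_i$. The contribution to (13) is therefore at most

$$\sum_i\frac2{a_i}\Pr\{a_i>l_m\}=4\,\mathbb E\sum_i\frac{\mathbf 1\{\xi_i=1,\ a_i>l_m\}}{a_i}\le4Z.$$

The last step holds because the counted samples occupy distinct ranks $k\le m$, at which $t_k=a_i$.

**Contribution of $h_i$** Term $k$ of $h_i(b_i)-h_i(a_i)$ vanishes unless $a_i>Kl_{k-1}$. In that case, (11) and $l_{k-1}\ge\|g\|$ give $b_i>(1-2/K)a_i>l_{k-1}$. Thus $\|x_i\|>t_k=l_{k-1}$ under either sign. The term is then at most $\ln(a_i/b_i)/(Jt_k)\le(a_i-b_i)/(b_iJt_k)$.

We also have $(a_i+b_i)/(2b_i)\le(K-1)/(K-2)$, and fewer than $m$ samples have norm above $t_k$. The contribution to (13) is at most $\frac{K-1}{K-2}\frac mJZ$.

Combining the two contributions gives $0\preceq A\preceq\omega\lambda I$, where

$$\omega=\frac{4+\frac{K-1}{K-2}\frac mJ}{n_0-m}=2(1-\zeta+o(1))\phi.$$

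**Returning from $\tilde S$ to $S$** The two sums differ only when $\tau_m<\|g\|$, and then by at most $\bar nmM$. If this event is possible, Lemma A.1 gives $3\|g\|Z\ge1$. Since $\bar nZ\le4\lambda/3$,

$$\|\mathbb ES-\mathbb E\tilde S\|\le4mMe^{-n_0/8}\lambda\|g\|=o(\phi)\,\lambda\|g\|.$$

Consequently, uniformly in $n$, $g$ and the $\Delta_i$,

$$\big\|\mathbb ES-(1-\omega/2)\lambda g\big\|\le(1-\zeta+o(1))\,\phi\,\lambda\|g\|.\tag{14}$$

Lemma 3.2(a) now shows that, eventually, $\mathbb ES\in\mathcal K_\phi(g)$. Averaging over the $\Delta_i$ preserves this inclusion.

### D.3 Gain

If $n\ge n_0$ and $P$ has radius $R$, then $t_k\le R$ and $Z\ge m/R$. By (14), $\langle\mu_n(P),g\rangle\ge(1-o(1))m\|g\|^2/R$. Smaller batches contribute nonnegatively, and $\Pr\{N_B\ge n_0\}\to1$. The gain is therefore at least

$$(1-o(1))\,m/B=2(1-\zeta-o(1))\,\phi\ln(1/\phi).$$

Since $\zeta$ is arbitrary, the first claim follows. The second follows from Theorem 5.1 and $1-p=(2+o(1))\phi$. ∎

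## E Proof of Theorem 6.2

Let $q=e^{-m/2}=e^{-n_0/8}$. Then $q\le e^{-25}$ and $19q\le\vartheta$. Fix the coins, the $\Delta_j$, and one term $(i,k)$ of (7). Whether $s_{ik}$ and $\tau_k$ are finite depends only on $|D_1|$ and $|D_2|$. If either is infinite, the term vanishes and we set $\lambda_{ik}=0$. Assume from now on that both are finite.

### E.1 Reflection

Write $s=s_{ik}$, $\rho=\|\Delta_i\|+\|g\|$ and $c_v(x)=x/\max\{\|x\|,v\}$. Reversing all signs in $D_1$ preserves $s$. Hence, for each fixed $t\ge0$,

$$\mathbb E\,c_{s+t}(x_i)=\mathbb E\,h(s+t),\qquad h(v)=\tfrac12\big[c_v(\Delta_i+g)-c_v(\Delta_i-g)\big].$$

If $v\ge\rho$, then $h(v)=g/v$. In general $\|h(v)\|\le1$, and the Jacobian of $c_v$ at $x$ has norm at most $1/\max\{\|x\|,v\}$. Integrating along the segment from $\Delta_i-g$ to $\Delta_i+g$ gives, for all $t\ge0$,

$$\|h(s+t)\|\le Q\|g\|,\qquad Q=\frac1{\max\{\|g\|,\ s,\ \|\Delta_i\|-\|g\|\}}\le\frac3\rho.\tag{15}$$

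### E.2 A Fixed Reference Scale

For $t\ge\|g\|$, define

$$\mathcal E_t=\{s+t<\rho\},\qquad\lambda(t)=\mathbb E\big[\mathbf 1_{\mathcal E_t^c}/(s+t)\big].$$

On $\mathcal E_t$ we have $s<\|\Delta_i\|$. Thus at least $\bar n-k\ge3\bar n/4$ indices $j\ne i$ satisfy $\|\xi_i\Delta_i-\xi_j\Delta_j\|<\|\Delta_i\|$. Given $\xi_i$, at most one value of $\xi_j$ achieves this, because $\|\Delta_i-\Delta_j\|+\|\Delta_i+\Delta_j\|\ge2\|\Delta_i\|$. Hoeffding's inequality gives $\Pr(\mathcal E_t)\le q$.

Suppose that $\mathcal E_t$ is nonempty. The indices just found have $\|\Delta_j\|\le2\|\Delta_i\|$, so $s\le3\|\Delta_i\|$ for *all* signs. Also $t<\rho$. Hence $s+t\le4\rho$ for all signs, and $\lambda(t)\ge(1-q)/(4\rho)$. Together with (15), this gives

$$\mathbb E[Q\mathbf 1_{\mathcal E_t}]\le13q\lambda(t),\qquad\|\mathbb Eh(s+t)-\lambda(t)g\|\le13q\lambda(t)\|g\|.\tag{16}$$

Both inequalities are immediate when $\mathcal E_t$ is empty.

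If also $t\le3\|g\|$, then $Q\le4/(s+t)$. Therefore

$$\mathbb EQ\le(4+13q)\lambda(t)\le5\lambda(t)\qquad\text{for }\|g\|\le t\le3\|g\|.\tag{17}$$

### E.3 The Random Reference Scale

The variable $\tau_k$ is independent of the signs in $D_1$. Put $\lambda_{ik}=\mathbb E[\mathbf 1\{\tau_k\ge\|g\|\}\lambda(\tau_k)]$. By (16), the event $\{\tau_k\ge\|g\|\}$ contributes $\lambda_{ik}g$ to the mean of the term, up to an error of $13q\lambda_{ik}\|g\|$.

If the complementary event is possible, Lemma A.1 and (17) give $\lambda_{ik}\ge(1-q)\,\mathbb EQ/5$. By (15), that event contributes a vector of norm at most $q\,\mathbb EQ\,\|g\|\le6q\lambda_{ik}\|g\|$. Thus

$$\big\|\mathbb E\,c_{s+\tau_k}(x_i)-\lambda_{ik}g\big\|\le19q\,\lambda_{ik}\|g\|.$$

Let $\lambda_n$ be the expectation of $\frac2{3\bar n}\sum_{i,k}\lambda_{ik}$ over the coins and the $\Delta_j$. It is finite because $\lambda_{ik}\le1/\|g\|$. Summing the last display proves (8), and Lemma 3.2(a) gives the angle.

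### E.4 Magnitude

If $s_{ik}+\tau_k\le v$ for all signs, the definitions give $\lambda_{ik}\ge(1-q)^2/v$. Note that $0.098B\le m\le0.1B$. The Chernoff bounds below hold for both Poisson and binomial counts.

Each half of the batch has mean size $B/2$. It has fewer than $n_0$ points with probability at most $e^{-B/100}<0.007$. If both halves have at least $n_0$ points and $P$ has radius $R$, we may take $v=3R$ for every term. The gain is therefore at least

$$\tfrac29\,(0.098)(0.986)(1-q)^2(1-19q)>\tfrac1{50}.$$

For (9), call $j$ an outlier if $\|\Delta_j\|>r$. The number of outliers in either half has mean at most $B/40$. It exceeds $m/2$ with probability at most $(e^{0.96}/1.96^{1.96})^{B/40}<0.012$. With probability at least $0.96$, both halves thus have at least $n_0$ points and at most $m/2$ outliers.

On this event, at least $7\bar n/8$ indices $i\in D_1$ are not outliers. For these indices and all $k>m/2$, we have $s_{ik}\le2r$ and $\tau_k\le\|g\|+r$ for all signs. Hence

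$$\mathbb E\lambda_{N_B}\ge0.96\cdot\frac23\cdot\frac78\cdot\frac m2\cdot\frac{(1-q)^2}{\|g\|+3r}\ge\frac B{40(\|g\|+3r)}.\qquad∎$$

## F Proof of Theorem 6.3

Fix orthogonal unit vectors $x$ and $e$. For a batch size $k\ge1$, define the permutation-invariant function

$$\Psi_k(y_1,\dots,y_k)=\big\langle F(\{x+y_1e,\dots,x+y_ke\}),\,x\big\rangle,\qquad|\Psi_k|\le k.$$

We will show that

$$|\Psi_k(0)|\le k\,2^{k^2+4k}\sin\phi.\tag{18}$$

**Distant Centers** Consider a law on the line $x+\mathbb Re$ that is symmetric about $x+ce$, with $c\neq0$. Its mean output has norm at most $k$ and lies in $\mathcal K_\phi(x+ce)$. Splitting this output into components parallel and orthogonal to the center gives $|\mathbb E\Psi_k|\le k(\sin\phi+1/|c|)$.

For $(c,a)\in\mathbb R\times\mathbb R^k$, let

$$f(c,a)=2^{-k}\sum_{\xi\in\{\pm1\}^k}\Psi_k(c+\xi_1a_1,\dots,c+\xi_ka_k).\tag{19}$$

For a nonempty $S\subseteq\{1,\dots,k\}$, let $P_S$ be the uniform law on the multiset $\{c\pm a_i:i\in S\}$. The polarization identity for symmetric multilinear forms gives

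$$f(c,a)=\frac1{k!}\sum_S(-1)^{k-|S|}\,|S|^k\,\mathbb E_{P_S^{\otimes k}}\Psi_k.$$

Every $P_S$ is symmetric about $c$, and $2^kk^k/k!\le8^k$. Hence

$$|f(c,a)|\le8^kk\,(\sin\phi+1/|c|).\tag{20}$$

**Transferring the Bound to the Origin** The summand indexed by $\xi$ in (19) is invariant under translation along $(1,-\xi)$. List these vectors as $v_1,\dots,v_M$, where $M=2^k$. Given finitely supported probability measures $\pi_j$ on $\mathbb Q$, define $\Pi_jh(z)=\int h(z+tv_j)\,d\pi_j(t)$. These operators commute and are contractions in the supremum norm. Each fixes the corresponding summand of (19), so

$$\prod_{j=1}^M(I-\Pi_j)f=0.\tag{21}$$

Let $\mathcal A\subset\mathbb Q$ be the finite set of coefficients that occur when some $v_j$ is expanded in a linearly independent subset of the others. Fix $\delta>0$. Choose $\pi_M,\dots,\pi_1$, in that order, so that:

1. $\pi_i$ gives mass at most $\delta$ to every interval of length $2/\delta$;
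2. translating $\pi_i$ by $\alpha t$ changes it by at most $\delta$ in $\ell_1$, for every $\alpha\in\mathcal A$, $j>i$ and $t\in\operatorname{supp}\pi_j$.

The uniform law on a sufficiently long arithmetic progression has both properties, provided that its step divides the finitely many prescribed translations.

Write $\Pi_S=\prod_{i\in S}\Pi_i$. Suppose that $S\subseteq\{1,\dots,j-1\}$ indexes linearly independent vectors and that $v_j=\sum_{i\in S}\alpha_iv_i$. A translation by $tv_j$ can be absorbed by translating each $\pi_i$ by $\alpha_it$. Property 2 then gives $\|\Pi_S(I-\Pi_j)\|\le(k+1)\delta$.

Expand (21) from left to right, and discard a term $\Pi_S(I-\Pi_j)$ whenever $v_j$ lies in the span indexed by $S$. This is an approximate form of Whitney's broken-circuit cancellation [16]. Up to an operator of norm $O_k(\delta)$, the product becomes $I$ plus a signed sum of operators $\Pi_S$ over distinct nonempty independent sets. Such sets have at most $k+1$ elements, so there are at most $M^{k+1}$ of them.

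Every $v_i$ has first coordinate $1$. By property 1, the average $\Pi_Sf(0)$ therefore puts mass at most $\delta$ on $\{|c|\le1/\delta\}$ when $S\ne\emptyset$. By (20), $|\Pi_Sf(0)|\le8^kk\sin\phi+O_k(\delta)$. Evaluating (21) at the origin and letting $\delta\to0$ gives

$$|\Psi_k(0)|=|f(0)|\le2^{k(k+1)}\,8^kk\sin\phi,$$

which is (18).

**Conclusion** Apply the gain condition to the point mass at $x$, with $R=1$. Use (18) for batch sizes $k\le n$ and $|\Psi_k|\le k$ for larger sizes. Since $\mathbb E[N_B\mathbf 1\{N_B>n\}]=B\Pr\{N_B\ge n\}$, we obtain

$$\gamma\le2^{n^2+4n}\sin\phi+\Pr\{N_B\ge n\}.$$

For $n=\lceil2B/\gamma\rceil$, Markov's inequality bounds the last term by $\gamma/2$, and the theorem follows. ∎
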